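# A short proof of the risk bounds for bootstrap penalization in classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Fromont (2007) proved an oracle inequality for classifiers selected with an exchangeably weighted bootstrap penalty, and deduced minimax risk bounds over Vapnik-Chervonenkis classes for Efron's and i.i.d. weights. We give a short proof of the whole theorem, quoting only McDiarmid's inequality and Sauer's lemma. It rests on one cancellation: the probability that two binary vectors agree on randomly drawn coordinates offsets the Laplace transform of their Rademacher difference. No covering number, packing bound, Poissonization or Bernstein inequality is needed. The constants are explicit, the logarithmic remainder of the original bound disappears, and two moments suffice for the i.i.d. weights.

**Keywords** Model selection · Classification · Bootstrap penalty · Maximal inequality · Oracle inequality · VC dimension

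## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_n)$, with $\xi_i=(X_i,Y_i)$, be an i.i.d. sample from the law of a pair $(X,Y)$ in $\mathcal X\times\{0,1\}$. For a measurable $t:\mathcal X\to\{0,1\}$, write

$$f_t(x,y)=\mathbb I_{t(x)\ne y},\qquad L(t)=\mathbb E[f_t(X,Y)],\qquad \gamma_n(t)=\frac1n\sum_{i=1}^nf_t(\xi_i).$$

The *Bayes classifier* $s$ minimizes $L$, and the loss of $t$ is $l(s,t)=L(t)-L(s)$. To estimate $s$, one may minimize $\gamma_n$ over several classes and then choose among them by adding a penalty. Koltchinskii (2001) and Bartlett et al. (2002) built such penalties from Rademacher averages. Fromont (2007, Theorem 3) showed that bootstrap averages serve the same purpose.

Most of the work in that theorem lies in showing that the mean penalty of a class of VC dimension $V$ has leading order $\sqrt{V/n}$. Sauer's lemma and a union bound lose a logarithmic factor. To remove it, Fromont proves a chaining inequality under Bernstein's moment condition and applies Haussler's (1995) packing bound. Two separate arguments then reduce Efron's weights and the normalized i.i.d. weights to independent ones.

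These reductions can be avoided by conditioning on the weights, as is usual for multiplier inequalities (Præstgaard and Wellner, 1993; Han and Wellner, 2019; see Maillard and Saumard, 2026, for a recent account). This is the shortest route that we can assemble from the literature, but it still requires the logarithm-free bound for Rademacher averages. The proofs of that bound known to us combine two results. One estimates the packing numbers of a VC class (Dudley, 1978; Haussler, 1995). The other bounds a supremum through nets of decreasing radii (Dudley, 1967). The simplified treatment of relative approximations by Csikós and Mustafa (2022) has the same two stages.

We replace both results by Lemma 1 below, which passes from a class to a smaller subclass at an explicit cost. Its proof is a single computation of an exponential moment, and it then remains to add up the costs.

Several ingredients are borrowed. Separating functions by random coordinates is Dudley's (1978) idea. Keeping one function for each trace is the empirical covering of Buescher and Kumar (1996). Cancelling a Laplace transform by a quadratic term is familiar from the offset averages of Liang et al. (2015). Summing over geometric scales comes from chaining. What we have not found elsewhere is their combination in Lemma 1, which makes metric entropy unnecessary. For the oracle inequality itself we follow Fromont's argument, in condensed form.

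Section 2 states the theorem, Section 3 proves the exponential inequality behind it, and Section 4 gives the maximal inequality and completes the proof. Section 5 concludes.

## 2 Model selection

Let $\{S_m,\ m\in\mathcal M\}$ be a countable collection of nonempty countable classes of classifiers, and let $\rho_n\ge0$. Given a nonnegative, possibly random penalty, choose $\hat s_m\in S_m$ and $\hat m\in\mathcal M$ with

$$\gamma_n(\hat s_m)\le\inf_{t\in S_m}\gamma_n(t)+\frac{\rho_n}2,\qquad \gamma_n(\hat s_{\hat m})+\mathrm{pen}(\hat m)\le\inf_{m\in\mathcal M}\{\gamma_n(\hat s_m)+\mathrm{pen}(m)\}+\frac{\rho_n}2 .$$

The *approximate minimum penalized contrast estimator* is $\tilde s=\hat s_{\hat m}$. Put $l(s,S_m)=\inf_{t\in S_m}l(s,t)$ and

$$T=\sup_{m\in\mathcal M}\Big(\sup_{t\in S_m}\big(L(t)-\gamma_n(t)\big)-\mathrm{pen}(m)\Big)_+ .$$

For every $m$ and every $t\in S_m$,

$$L(\tilde s)\le\gamma_n(\tilde s)+\mathrm{pen}(\hat m)+T\le\gamma_n(t)+\mathrm{pen}(m)+T+\rho_n .$$

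Taking expectations gives

$$\mathbb E[l(s,\tilde s)]\le\inf_{m\in\mathcal M}\{l(s,S_m)+\mathbb E[\mathrm{pen}(m)]\}+\mathbb E[T]+\rho_n.\tag{1}$$

We shall bound $\mathbb E[T]$ and $\mathbb E[\mathrm{pen}(m)]$ with the help of two classical results.

**Theorem 1** (McDiarmid, 1989). *Let $\phi$ be a measurable function of $n$ independent random variables, which changes by at most $c$ when any one of them is modified. Then $\mathbb P[\phi\ge\mathbb E[\phi]+y]\le e^{-2y^2/(nc^2)}$ for all $y>0$.*

**Theorem 2** (Sauer, 1972). *Let $\mathcal C$ be a class of sets with VC dimension $V\ge1$. For every integer $q\ge V$ and all points $x_1,\dots,x_q$, the vector $(\mathbb I_C(x_1),\dots,\mathbb I_C(x_q))$ takes at most $(eq/V)^V$ values as $C$ ranges over $\mathcal C$.*

### 2.1 Bootstrap penalization

Let $W=(W_1,\dots,W_n)$ be an exchangeable vector of nonnegative random variables, independent of $\xi$, with $\sum_iW_i=n$. Set

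$$a=\mathbb E[(W_1-1)_+],\qquad\sigma^2=\mathbb E[(W_1-1)^2].$$

We assume $a>0$, without which the penalty below is undefined. This forces $n\ge2$. Since $\mathbb E[W_1]=1$, we have $\mathbb E[|W_1-1|]=2a$. Define

$$\gamma_n^w(t)=\frac1n\sum_{i=1}^nW_if_t(\xi_i),\qquad \hat R_m=\mathbb E\Big[\sup_{t\in S_m}\big(\gamma_n(t)-\gamma_n^w(t)\big)\,\Big|\,\xi\Big].$$

By Jensen's inequality, $\hat R_m\ge0$.

**Theorem 3.** *Let $(x_m)_{m\in\mathcal M}$ be nonnegative numbers with $\sum_me^{-x_m}\le\Sigma$, and take*

$$\mathrm{pen}(m)=\frac{\hat R_m}a+3\sqrt{\frac{x_m}{2n}} .$$

*Then*

$$\mathbb E[l(s,\tilde s)]\le\inf_{m\in\mathcal M}\{l(s,S_m)+\mathbb E[\mathrm{pen}(m)]\}+\frac{3\Sigma}2\sqrt{\frac\pi{2n}}+\rho_n.\tag{2}$$

*If $S_m=\{\mathbb I_C,\ C\in\mathcal C_m\}$ for each $m$, where $\mathcal C_m$ has finite VC dimension $V_m\ge1$, then*

$$\mathbb E[l(s,\tilde s)]\le\inf_{m\in\mathcal M}\Big\{l(s,S_m)+\Big(\frac{26\sigma}a+2\Sigma\Big)\sqrt{\frac{V_m}n}+3\sqrt{\frac{x_m}{2n}}\Big\}+\rho_n.\tag{3}$$

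*For Efron's bootstrap, where $W$ is multinomial with parameters $(n,n^{-1},\dots,n^{-1})$, one has $\sigma/a\le4$.*

*For the i.i.d. weighted bootstrap, where $W_i=U_i/\overline U_n$ for i.i.d. positive variables $U_i$ with average $\overline U_n$ and $\mathbb E[U_1^2]\le v$, one has $\sigma\le\sqrt{8v}/\mathbb E[U_1]$.*

*Comments:*

(i) This contains Theorem 3 of Fromont (2007). The factor $1+\mathbb E[|W_1-1|]/\mathbb E[(W_1-1)_+]$ used there equals $3$, so the penalty and the bound (2) are identical to the original ones.

(ii) In place of the last two terms in the braces of (3), the original bound has

$$\nu\Big(\sqrt{\frac{V_m}n}+\frac{V_m}n\log^2n+\sqrt{\frac{x_m}n}\Big).$$

There $\Sigma$ is an absolute constant, $\nu$ may depend on $v$, $c$, $\mathbb E[U_1]$ and $a$, and it is assumed that $\mathbb E[U_1^k]\le k!\,vc^{k-2}/2$ for all $k\ge2$. We use only the case $k=2$ and do not need the middle term.

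## 3 An exponential inequality

Write $Z_i=W_i-1$. For deterministic $z\in\mathbb R^n$, let

$$\Phi_m(z)=\mathbb E\Big[\sup_{t\in S_m}\frac1n\sum_{i=1}^nz_i\big(L(t)-f_t(\xi_i)\big)\Big].$$

This function is convex and positively homogeneous. As $\sum_iZ_i=0$ and $Z$ is independent of $\xi$,

$$\mathbb E[\hat R_m]=\mathbb E[\Phi_m(Z)].\tag{4}$$

The next statement, and the idea of its proof, are due to Fromont (2007, Proposition 2).

**Proposition 1.** *Let $\Delta_m=\sup_{t\in S_m}(L(t)-\gamma_n(t))-\hat R_m/a$. For all $y>0$,*

$$\mathbb P[\Delta_m\ge y]\le e^{-2ny^2/9}.$$

**Proof:** Let $z_+$ be the vector of positive parts of $z$. The summands defining $\Phi_m(z)$ are independent and centered. Moving the expectation over the $\xi_i$ with $z_i<0$ inside the supremum therefore gives $\Phi_m(z)\ge\Phi_m(z_+)$. By (4) and Jensen's inequality,

$$\mathbb E[\hat R_m]\ge\mathbb E[\Phi_m(Z_+)]\ge\Phi_m(\mathbb E[Z_+])=a\,\Phi_m(1,\dots,1).$$

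This says that $\mathbb E[\Delta_m]\le0$. Modifying $\xi_i$ changes $\sup_t(L(t)-\gamma_n(t))$ by at most $1/n$, and $\hat R_m$ by at most $\mathbb E[|Z_i|]/n=2a/n$. Apply Theorem 1 with $c=3/n$. □

## 4 Proof of Theorem 3

### 4.1 A maximal inequality

Fix $z\in\mathbb R^n$ with $\sum_iz_i^2=1$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. For $u\in\{0,1\}^n$ and nonempty $B\subset\{0,1\}^n$, set

$$G_u=\sum_{i=1}^n\varepsilon_iz_iu_i,\qquad r(B)=\mathbb E\Big[\max_{u\in B}G_u\Big].$$

Since $\cosh x\le e^{x^2/2}$, for every $b\in\mathbb R^n$ we have

$$\mathbb E\big[e^{\sum_i\varepsilon_ib_i}\big]\le e^{\|b\|_2^2/2}.\tag{5}$$

**Lemma 1.** *Let $q\ge1$ be an integer. Suppose that, for all indices $i_1,\dots,i_q$, the vector $(u_{i_1},\dots,u_{i_q})$ takes at most $N$ values as $u$ ranges over $B$. Then some nonempty $B'\subset B$ with $|B'|\le N$ satisfies*

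$$r(B)\le r(B')+\sqrt{2/q}\,\log|B|.$$

**Proof:** Draw i.i.d. indices $I_1,\dots,I_q$, independent of the signs, with $\mathbb P[I_1=i]=z_i^2$. Write $u\sim u'$ if $u$ and $u'$ agree at all these indices, and let $\lambda=\sqrt{2q}$.

For fixed $u,u'\in B$, the number $d=\sum_iz_i^2(u_i-u_i')^2$ is the probability that $u_{I_1}\ne u'_{I_1}$. By independence and (5),

$$\mathbb E\big[\mathbb I_{u\sim u'}\,e^{\lambda(G_u-G_{u'})}\big]\le(1-d)^q\,e^{qd}\le1.\tag{6}$$

Let $D=\max\{G_u-G_{u'}:u,u'\in B,\ u\sim u'\}$. Summing (6) over all pairs gives $e^{\lambda\mathbb E[D]}\le\mathbb E[e^{\lambda D}]\le|B|^2$, that is, $\mathbb E[D]\le\sqrt{2/q}\,\log|B|$.

Fix a value of $(I_1,\dots,I_q)$ for which the mean of $D$ over the signs obeys the same bound. Form $B'$ by taking one element from each equivalence class. Then $|B'|\le N$ and $\max_{u\in B}G_u\le\max_{u\in B'}G_u+D$. Take expectations. □

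**Theorem 4.** *Let $S_m=\{\mathbb I_C,\ C\in\mathcal C_m\}$, where $\mathcal C_m$ has VC dimension $V\ge1$. For all $z\in\mathbb R^n$, with signs independent of $\xi$,*

$$n\,\Phi_m(z)\le2\,\mathbb E\Big[\sup_{t\in S_m}\sum_{i=1}^n\varepsilon_iz_if_t(\xi_i)\Big]\le26\sqrt V\,\|z\|_2.\tag{7}$$

*The first inequality holds for every countable class $S_m$.*

**Proof:** The first inequality is the usual symmetrization. Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality,

$$n\,\Phi_m(z)\le\mathbb E\Big[\sup_{t\in S_m}\sum_{i=1}^nz_i\big(f_t(\xi_i')-f_t(\xi_i)\big)\Big].$$

Exchanging $\xi_i$ and $\xi_i'$ preserves the joint law, so the $i$th summand may be multiplied by $\varepsilon_i$. Splitting the supremum in two gives the claim.

For the second inequality, we may assume $\|z\|_2=1$. Fix $\xi$ and let $A=\{(f_t(\xi_i))_{i\le n},\ t\in S_m\}$. We must show that $r(A)\le13\sqrt V$. For $k\ge0$, put

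$$r_k=\max\big\{r(B):\ \emptyset\ne B\subset A,\ |B|\le(e4^k)^V\big\}.$$

If $|B|\le e^V$ and $\lambda=\sqrt{2V}$, then (5) gives $e^{\lambda r(B)}\le\sum_{u\in B}\mathbb E[e^{\lambda G_u}]\le e^{2V}$. Hence $r_0\le\sqrt{2V}$.

The labels being fixed, $f_t(\xi_i)$ is determined by $t(X_i)$. By Theorem 2, every nonempty $B\subset A$ therefore satisfies the hypothesis of Lemma 1 with $q=4^kV$ and $N=(e4^k)^V$. It follows that

$$r_{k+1}\le r_k+\sqrt{2V}\,2^{-k}\big(1+(k+1)\log4\big).$$

As $A$ is finite, $r(A)\le r_k$ for large $k$. Using $\sum_{k\ge0}2^{-k}=2$ and $\sum_{k\ge0}(k+1)2^{-k}=4$, we obtain

$$r(A)\le\sqrt{2V}\,(3+4\log4)\le13\sqrt V.\qquad\square$$

### 4.2 Proof of the risk bounds

• *A risk upper bound*

By definition, $T=\sup_m\big(\Delta_m-3\sqrt{x_m/(2n)}\big)_+$. For $y>0$, Proposition 1 yields

$$\mathbb P[T>y]\le\sum_{m\in\mathcal M}\exp\Big(-\frac{2n}9\Big(y+3\sqrt{\frac{x_m}{2n}}\Big)^2\Big)\le\Sigma\,e^{-2ny^2/9}.$$

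Integrating in $y$ gives $\mathbb E[T]\le\frac{3\Sigma}2\sqrt{\pi/(2n)}$, and (2) follows from (1).

• *Adaptive properties in a minimax sense*

By (4), (7) and $\mathbb E[\|Z\|_2]\le\sigma\sqrt n$,

$$\mathbb E[\hat R_m]\le26\,\sigma\sqrt{V_m/n}.$$

Since $V_m\ge1$, we also have $\frac{3\Sigma}2\sqrt{\pi/(2n)}\le2\Sigma\sqrt{V_m/n}$. Inserting these two bounds in (2) proves (3).

For Efron's bootstrap, $W_1$ is binomial with parameters $(n,1/n)$. Thus $\sigma^2=1-1/n\le1$ and

$$a=\mathbb E[(1-W_1)_+]=\mathbb P[W_1=0]=(1-1/n)^n\ge1/4 .$$

For the i.i.d. weighted bootstrap, let $\mu=\mathbb E[U_1]$. When $\overline U_n\ge\mu/2$, we have $W_i\le2U_i/\mu$ for all $i$. Otherwise we use $\sum_iW_i^2\le(\sum_iW_i)^2=n^2$. By Chebyshev's inequality,

$$\sigma^2\le\mathbb E\Big[\frac1n\sum_{i=1}^nW_i^2\Big]\le\frac{4v}{\mu^2}+n\,\mathbb P\big[\overline U_n<\mu/2\big]\le\frac{8v}{\mu^2}.$$

Theorem 3 is proved. □

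## 5 Conclusion

The bound (7) holds for every fixed weight vector, so the dependence between the bootstrap weights and their higher moments play no role in it. The weights enter its proof as the sampling probabilities $z_i^2$, which is what produces the cancellation (6).

The same proof gives Fromont's companion result for i.i.d. symmetric weights $Z_i$ (Fromont, 2007, Theorem 2). In that setting, take $a=\mathbb E[|Z_1|]/2$ and $\hat R_m=\mathbb E[\sup_{t\in S_m}n^{-1}\sum_iZ_if_t(\xi_i)\mid\xi]$. The vector $Z$ has the law of $(\varepsilon_i|Z_i|)_{i\le n}$, so Jensen's inequality and the first half of (7) give $\mathbb E[\hat R_m]\ge a\,\Phi_m(1,\dots,1)$. Proposition 1 and (2) follow as before. For VC classes, the second half of (7) gives $\mathbb E[\hat R_m]\le13\sqrt{\mathbb E[Z_1^2]\,V_m/n}$.

These results concern global penalties. We have not examined whether Lemma 1 also simplifies the localized bounds needed under margin conditions.
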